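# Fast and Exact Computation of Smallest Enclosing Balls of Perturbed Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Farthest-point pivoting computes the smallest ball enclosing $n$ points in $d$ dimensions exactly, but no polynomial bound on its number of steps is known. We show that after a Gaussian perturbation of size $\sigma$ of an arbitrary input, it stops after $\mathcal O(\sqrt{d_m}\log n/\sigma)$ steps in expectation, where $d_m=\min\{d,n\}$. The same method shows that Wolfe's algorithm for the nearest point of a polytope has polynomial smoothed complexity, although the condition numbers used in its analysis can remain exponentially bad after perturbation. It also shows that the constant $u$ in the $\mathcal O(u/t)$ convergence of the Badoiu-Clarkson algorithm, which is unbounded in the worst case, has expectation $\mathcal O(d_m/\sigma)$ up to logarithmic factors. All three results rest on one fact: a perturbed instance has few nearly optimal bases.

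**Key words:** computational geometry, smallest enclosing ball, Wolfe's algorithm, smoothed analysis

## 1. Introduction

The smallest enclosing ball (SEB) of a set $S$ of $n$ points in $\mathbb R^d$ can be computed by a natural rule: keep the SEB of a few points, find the point of $S$ farthest from its center, and pivot this point in. Versions of this rule are used in [2, 11, 13, 15]. Its counterpart for the point of $\operatorname{conv}S$ nearest to the origin, and hence for maximum-margin classification, is Wolfe's algorithm [21].

These methods are exact and fast in practice, but we know of no polynomial bound on their number of steps. The available bounds concern approximate solutions [2, 7, 8] or involve condition numbers of $\operatorname{conv}S$ [17]. With a different insertion rule, Wolfe's algorithm can take exponential time [10].

The incremental Badoiu-Clarkson algorithm [2] merely averages the farthest points. Martinetz, Madany Mamlouk and Mota [18] proved that its relative error after $t$ steps is at most $u/t$, with a finite $u=u(S)$. They conjectured $u\le\sqrt{2d_m}$, which would give precision $\epsilon$ in time $\mathcal O(nd\sqrt{d_m}/\epsilon)$, and they left the expected value of $u$ open. Binder and Martinetz [5] then showed that $u$ is unbounded in every dimension $d\ge3$.

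We study these algorithms in the smoothed model of Spielman and Teng [20]. Throughout, $d\ge2$, $n\ge3$, $d_m=\min\{d,n\}$, and $S$ consists of the points

$$\mathbf x_i=\bar{\mathbf x}_i+\sigma\mathbf g_i,\qquad |\bar{\mathbf x}_i|\le1,\qquad 0<\sigma\le 1/\sqrt{d\ln n}. \tag{1}$$

The $\bar{\mathbf x}_i$ are arbitrary and the $\mathbf g_i$ are independent standard Gaussian vectors. A larger $\sigma$ is reduced to the largest value in (1) by rescaling. We prove the following bounds, with absolute constants.

| Quantity | Expected value | Theorem |
|---|---|---|
| pivoting steps for the exact SEB | $\mathcal O(\sqrt{d_m}\,\log n/\sigma)$ | 2 |
| major cycles of Wolfe's algorithm | $\mathcal O(d_m^2\log^3 n\,\log(n/\sigma)/\sigma^2)$ | 3 |
| the constant $u(S)$ | $\mathcal O(d_m\log^{3/2}n\,\log(n/\sigma)/\sigma)$ | 4 |

The closest earlier work is that of Rademacher and Shu [19], who studied the smoothed complexity of Wolfe's algorithm and its relatives. They found that after perturbation the condition number of [17] is polynomial for simplices, but exponential for general polytopes. Polynomial smoothed bounds are known for the simplex method with the shadow-vertex rule [1, 20], for interior-point methods [12], and, with high probability, for the perceptron [6].

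We avoid global condition numbers by counting nearly optimal bases. Comparing "nearly optimal" with "optimal" one basis at a time is in the spirit of Clarkson and Shor [9], of the gap estimates of Beier and Vöcking [4], and of the slack estimates in [1].

## 2. The pivoting algorithm

Both problems amount to maximizing

$$D(\lambda)=\sum_i\lambda_i b_i-|\mathbf c|^2,\qquad \mathbf c=\sum_i\lambda_i\mathbf x_i, \tag{2}$$

over weights $\lambda_i\ge0$ with sum one. For the SEB, $b_i=|\mathbf x_i|^2$ and the maximum is the squared radius $R^2$. For the nearest point, $b_i=0$. Put

$$\phi_i=\partial D/\partial\lambda_i=b_i-2\,\mathbf x_i\cdot\mathbf c .$$

We identify points with their indices. A *basis* is an affinely independent set $B$ carrying positive weights for which the $\phi_i$, $i\in B$, are all equal. These weights are unique, and we write $\mathbf c_B$ for the corresponding point $\mathbf c$. For the SEB, $\mathbf c_B$ is the circumcenter of $B$, and $D=r_B^2$ with $r_B$ the circumradius. For the nearest point, $\mathbf c_B$ is the projection of the origin onto $\operatorname{aff}B$.

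The algorithm is the following:

1. start with a basis $B$ consisting of one point;
2. choose $p$ with the largest $\phi_p$, put $w=\phi_p-\phi_i$ for $i\in B$, and stop if $w=0$;
3. write the projection of $\mathbf x_p$ onto $\operatorname{aff}B$ as $\sum_{i\in B}a_i\mathbf x_i$ with $\sum a_i=1$. Raise $\lambda_p$ at unit speed and change each $\lambda_i$ at speed $-a_i$. Whenever a weight reaches zero, delete its point from $B$ and recompute the $a_i$. When $w$ reaches zero or $B$ is empty, insert $p$ into $B$ and go to 2.

A *step* is one execution of lines 2 and 3. For the SEB, $p$ is the farthest point from $\mathbf c$, and this is a dual active-set method as in [11, 16]. For the nearest point, a step is a major cycle of Wolfe's algorithm with its standard insertion rule.

If a QR factorization is maintained as in [14], an insertion or deletion costs $\mathcal O(d\,d_m)$ arithmetic operations. Hence a step takes amortized time $\mathcal O(nd)$.

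Let $\Theta$ be the diameter of $S$ for the SEB, and of $S\cup\{\mathbf 0\}$ for the nearest point. Estimates like the next one are standard [7, 8].

**Lemma 1** *A step that starts with $w=w_0$ ends in a basis and raises $D$ by at least $w_0^2/(4\Theta^2)$.*

**Proof** The velocity $\dot{\mathbf c}=\mathbf x_p-\sum a_i\mathbf x_i$ is orthogonal to $\operatorname{aff}B$. Hence the $\phi_i$, $i\in B$, remain equal, and

$$\dot D=w,\qquad \dot w=-2|\dot{\mathbf c}|^2\ge-2\Theta^2 .$$

The value $w$ can decrease only while $\mathbf x_p\notin\operatorname{aff}B$, so the final set is a basis. The set $B$ can become empty only at time $1$, and $w_0\le2\Theta^2$. Thus the motion lasts at least $w_0/(2\Theta^2)$, and integration gives the claim. ∎

In particular, no basis is visited twice. We use nothing about the algorithm beyond Lemma 1 and the choice of $p$. Our bounds on the number of steps therefore also hold if the next basis is an optimal one for $B\cup\{p\}$, as in [13, 15], or for all points chosen so far, as in [2].

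### 2.1. Nearly optimal bases are few

For the SEB (with $|B|\ge2$) and for the nearest point (with $\mathbf c_B\ne\mathbf 0$) define, respectively,

$$s(B,j)=\ln\frac{|\mathbf x_j-\mathbf c_B|}{r_B}\qquad\text{and}\qquad s(B,j)=|\mathbf c_B|-\frac{\mathbf x_j\cdot\mathbf c_B}{|\mathbf c_B|}. \tag{3}$$

We call $j$ a *violator* of $B$ if $s(B,j)>0$. The *excess* of $B$ is $\max_{j\notin B}s(B,j)$. For the SEB, a single point has infinite excess.

A basis is optimal exactly if its excess is at most zero. Almost surely no $s(B,j)$ with $j\notin B$ vanishes. Since the optimal sphere or hyperplane is unique, almost surely at most one basis has excess at most zero.

Fix $\rho\ge2$ and put

$$\Lambda=1+(d_m+1)\ln n,\qquad \beta=16\rho\sqrt{\ln n}/\sigma,\qquad K=\beta\Lambda. \tag{4}$$

Then $\Lambda\ge4$, and the number $N$ of nonempty sets of at most $d+1$ points satisfies $eN\le e^\Lambda$. Call $S$ *tame* if all $|\mathbf x_i|\le\rho$. By Gaussian concentration,

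$$P(S\text{ is not tame})\le n\,e^{-(\rho-2)^2/(2\sigma^2)}. \tag{5}$$

For $\rho=5$ this is at most $1/N$. Instances that are not tame then contribute at most $1$ to the expected number of steps.

**Lemma 2** *Let $\mathbf x=\bar{\mathbf x}+\sigma\mathbf g$ be one of the points (1). Let $H_v\mathbf x$ be either $\mathbf z+e^v(\mathbf x-\mathbf z)$ with a fixed $|\mathbf z|\le\rho$, or $\mathbf x+v\mathbf n$ with a fixed unit vector $\mathbf n$. For measurable $\psi:\mathbb R^d\to[0,1]$, the function $F(v)=E\,\psi(H_v\mathbf x)$ satisfies*

$$|F'|\le\beta\Big(F+\frac1n\Big),\qquad |F'|\le\beta\sqrt F, \tag{6}$$

*and, where $F>0$,*

$$|F'|\le\beta F\Big(\ln\frac1F+\frac1n\Big). \tag{7}$$

**Proof** The maps $H_v$ form a group, so it suffices to take $v=0$. Differentiating the density gives $F'=E[Z\psi(\mathbf x)]$. For translations $Z=\mathbf g\cdot\mathbf n/\sigma$. For dilations

$$Z=\mathbf g\cdot\mathbf a+|\mathbf g|^2-d,\qquad \mathbf a=(\bar{\mathbf x}-\mathbf z)/\sigma ,$$

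and for $|\tau|\le1/4$,

$$\ln Ee^{\tau Z}=\frac{\tau^2|\mathbf a|^2}{2(1-2\tau)}-\tau d-\frac d2\ln(1-2\tau)\le\tau^2(|\mathbf a|^2+2d)\le\frac{6\rho^2\tau^2}{\sigma^2}.$$

The last bound also holds for translations. In both cases $EZ=0$ and $EZ^2\le6\rho^2/\sigma^2\le\beta^2$. The Cauchy-Schwarz inequality gives the second part of (6).

Now let $\ell=\ln n$ and $\tau=\sigma\sqrt\ell/(4\rho)\le1/4$. Then $\beta=4\ell/\tau$ and $Ee^{\pm\tau Z}\le n$. Using $y_+\le e^{\tau y}/\tau$, we get

$$\pm F'\le\frac{2\ell}{\tau}F+E\Big(\pm Z-\frac{2\ell}\tau\Big)_+\le\frac\beta2\Big(F+\frac1n\Big).$$

This proves the first part of (6). Applied to $1-\psi$, it also proves (7) when $F\ge1/2$.

For $F\le1/2$, Jensen's inequality with the weight $\psi/F$ gives $e^{\pm\tau F'/F}\le n/F$. Hence $|F'|\le F(\ell+\ln(1/F))/\tau\le\beta F\ln(1/F)$. ∎

A *family* is a measurable rule that selects bases by looking only at their own points. For the SEB it may select only bases with $|B|\ge2$ and $|\mathbf c_B|\le\rho$, and for the nearest point only bases with $\mathbf c_B\neq\mathbf 0$. Unless stated otherwise we select all of these. Note that $|\mathbf c_B|\le\rho$ is automatic when $S$ is tame.

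**Theorem 1** *Let $M(v)$ be the expected number of bases of a family with excess at most $v$, and let $0\le h\le1/(2\beta)$.*

- a) *For every real $v$, $\;M(v+h)\le e^{Kh}M(v)^{1-\beta h}$. In particular, $M(h)\le e^{Kh}$.*
- b) *If $h\le1/(2K)$, then $M(h)-M(-h)\le6Kh$.*
- c) *The probability that some basis of the family has excess at most $h$ and more than $m$ violators is at most $2^{-m}e^{2Kh}$.*

*The same holds, with the same $\beta$ and $K$, for any fixed subset of the points.*

**Proof** Fix the points of a selected basis $B$. The other points remain independent. So the excess of $B$ is at most $v$ with probability

$$p_B(v)=\prod_{j\notin B}F_j(v),\qquad F_j(v)=P\big(s(B,j)\le v\big).$$

Each $F_j$ satisfies (7). Summing over $j$ shows that $\Psi=\ln(e/p_B)$ satisfies $|\Psi'|\le\beta\Psi$. With $\theta=\beta h$ it follows that $\Psi(v+h)\ge(1-\theta)\Psi(v)$, that is,

$$p_B(v+h)\le e^\theta\,p_B(v)^{1-\theta}. \tag{8}$$

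Let $I_B$ indicate that $B$ is selected. Then $M(v)=\sum_BE[I_Bp_B(v)]$ and $\sum_BEI_B\le N$. Hölder's inequality turns (8) into

$$M(v+h)\le(eN)^\theta M(v)^{1-\theta}.$$

Since $M(0)\le1$, this proves a).

For b), put $y=M(-h)\le1$. We have $y^{1-2\beta h}\le\min\{1,\,y+2\beta h\}$. By a),

$$M(h)-y\le e^{2Kh}-1+2\beta h\le6Kh .$$

For c), give a basis of excess at most $h$ the weight $2^k$, where $k$ is its number of violators. Give all other bases weight zero. The conditional expectation of the weight of $B$ is

$$\prod_{j\notin B}\big(2F_j(h)-F_j(0)\big)\le\frac{p_B(h)^2}{p_B(0)}\le e^{2\theta}p_B(0)^{1-2\theta}.$$

By Hölder's inequality the expected total weight is at most $e^{2Kh}$. Markov's inequality finishes the proof. ∎

### 2.2. $\mathcal O(\sqrt{d_m}\log n/\sigma)$ steps for the exact ball

From here on, $\mathbf c$, $R$ and $\lambda_i$ denote the center, radius and optimal weights of the SEB. For every $\mathbf z$,

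$$\sum_i\lambda_i|\mathbf x_i-\mathbf z|^2=R^2+|\mathbf c-\mathbf z|^2. \tag{9}$$

Let $\mathbf c^{(i)}$ and $R^{(i)}$ be the center and radius of the SEB of $S\setminus\{\mathbf x_i\}$, and let $\Delta_i=\ln(R/R^{(i)})$. To obtain a square-root dependence on the dimension, we first show that little weight lies on points that are cheap to remove.

**Lemma 3** *For $\xi>0$, let $W(\xi)$ be the sum of all $\lambda_i$ with $\Delta_i<\xi\lambda_i$. Then $E[W(\xi)\,1_{\rm tame}]\le4\beta\xi$.*

**Proof** Fix all points except $\mathbf x_i$, with $|\mathbf c^{(i)}|\le\rho$. As a function of $\mathbf x_i$, the radius $R$ is convex, $1$-Lipschitz and smallest at $\mathbf c^{(i)}$. Let $\mu\in[0,1]$ be its right derivative along the ray from $\mathbf c^{(i)}$ through $\mathbf x_i$. Both $\Delta_i$ and $\mu$ are nondecreasing along such rays, and so is

$$\psi=\min\{\Delta_i/(2\xi),\,\mu\}.$$

Almost surely the maximizer of (2) is unique. Differentiating (2) then gives $\nabla R=\lambda_i(\mathbf x_i-\mathbf c)/R$. In particular, $\psi\le\mu\le\lambda_i$.

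Suppose $\lambda_i>0$. All other points lie within $R$ of $\mathbf c^{(i)}$, so (9) gives $|\mathbf x_i-\mathbf c^{(i)}|^2\ge R^2+|\mathbf c-\mathbf c^{(i)}|^2$. Since $|\mathbf x_i-\mathbf c|=R$, this implies

$$\nabla R\cdot(\mathbf x_i-\mathbf c^{(i)})\ge\lambda_iR. \tag{10}$$

As $|\mathbf x_i-\mathbf c^{(i)}|\le2R$, we also get $\mu\ge\lambda_i/2$.

Let $H_v$ be the dilation about $\mathbf c^{(i)}$. If $\Delta_i<\xi\lambda_i$, then $\Delta_i/(2\xi)<\mu$. By (10), the right derivative of $\psi(H_v\mathbf x_i)$ at $v=0$ is then at least $\lambda_i/(2\xi)$. All difference quotients are nonnegative, so Fatou's lemma and (6) give

$$\frac1{2\xi}E\big[\lambda_i\,1_{\Delta_i<\xi\lambda_i}\big]\le\beta\Big(E\lambda_i+\frac1n\Big).$$

Average over the other points and sum over $i$. ∎

**Theorem 2** *For the points (1), farthest-point pivoting finds the exact SEB in an expected number of $\mathcal O(\sqrt{d_m}\log n/\sigma)$ steps, for every choice of the first point and of ties.*

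**Proof** Take $\rho=5$ and count steps only for tame $S$. For a basis $B$, put $\Delta=1-r_B^2/R^2$. The farthest point from $\mathbf c_B$ is at distance at least $R$. Hence $w\ge R^2\Delta$. If the excess is larger than some $v\in(0,1/2]$, then also

$$w\ge R^2(1-e^{-2v})\ge R^2v .$$

Since $\Theta\le2R$, Lemma 1 shows that every step lowers $\Delta$ by at least $\Delta^2/16$. A step with excess larger than $v$ also lowers it by at least $v^2/16$. We distinguish three ranges of the excess.

1) *Large excess.* The quantity $1/\Delta$ grows by at least $1/16$ per step. So $\Delta\le v$ after $\lceil16/v\rceil$ steps, and at most $16/v$ later steps have excess larger than $v$. Thus

$$\text{at most }33/v\text{ steps have excess larger than }v. \tag{11}$$

Choose the integer $J$ with $2^J\le\sqrt\Lambda<2^{J+1}$. At most $66\beta\sqrt\Lambda$ steps have excess larger than $2^J/K$.

2) *Small excess.* No basis is visited twice. By Theorem 1a, the expected number of steps with excess at most $1/K$ is at most $e$.

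3) *Excess in $(v/2,v]$, where $v=2^j/K$ and $1\le j\le J$.* Here $v\le1/(2\beta)$. Put $m=3Kv+\log_2\Lambda$. By Theorem 1c, all bases of excess at most $v$ have at most $m$ violators, except with probability $1/\Lambda$. By (11), the exception contributes at most $66/(v\Lambda)\le66\beta$ steps to the expectation.

Outside the exception, let $B$ be the first visited basis in this range and $V$ its set of violators. Equation (9) with $\mathbf z=\mathbf c_B$ gives

$$\Delta\le(e^{2v}-1)\sum_{i\in V}\lambda_i\le3v\sum_{i\in V}\lambda_i .$$

In particular $\Delta\le1/2$. A violator $i$ is not in $B$, so $R^{(i)}\ge r_B$ and $\Delta_i\le-\frac12\ln(1-\Delta)\le\Delta$. Consequently, either $\lambda_i$ is counted in $W(\xi)$, or $\lambda_i\le\Delta/\xi$. With $\xi=6vm$,

$$\Delta\le3v\big(W(\xi)+m\Delta/\xi\big)=3vW(\xi)+\Delta/2 .$$

The number of steps in this range is therefore at most $64\Delta/v^2\le384\,W(\xi)/v$. By Lemma 3, its expectation is $\mathcal O(\beta m)$.

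Adding the three ranges gives

$$\mathcal O\Big(\beta\sqrt\Lambda+\beta\sum_{j=1}^J(2^j+\log\Lambda)\Big)=\mathcal O(\beta\sqrt\Lambda),$$

which is the stated bound. ∎

### 2.3. A polynomial bound for Wolfe's algorithm

No assumption is made on the position of the origin. It may lie inside or outside $\operatorname{conv}S$, and the algorithm decides which is the case.

We use the following consequence of Ball's bound $4d^{1/4}$ on the Gaussian perimeter of convex bodies [3]. For a compact convex set $C\subset\mathbb R^d$ and a standard Gaussian vector $\mathbf g$,

$$P\big(0<\operatorname{dist}(\mathbf g,C)\le\epsilon\big)\le4d^{1/4}\epsilon. \tag{12}$$

**Theorem 3** *For the points (1), Wolfe's algorithm finds the exact nearest point of $\operatorname{conv}S$ in an expected number of $\mathcal O(d_m^2\log^3n\,\log(n/\sigma)/\sigma^2)$ steps.*

**Proof** Again take $\rho=5$ and count steps only for tame $S$, so that $\Theta\le10$. A basis of excess $v>0$ has $w=2|\mathbf c_B|v$. By Lemma 1, the step multiplies $|\mathbf c_B|$ by at most $e^{-v^2/200}$. Hence the number of steps with $a<|\mathbf c_B|\le a'$ and excess larger than $v$ is at most

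$$1+200\,v^{-2}\ln(a'/a). \tag{13}$$

Put $\epsilon_j=e^{-j}\sigma/(4d^{1/4}\sqrt n)$. The mean of the $n$ perturbations is Gaussian with variance $\sigma^2/n$ per coordinate, and it is independent of their differences. So (12) gives

$$P\big(0<\operatorname{dist}(\mathbf 0,\operatorname{conv}S)\le\epsilon_j\big)\le e^{-j}. \tag{14}$$

We distinguish three ranges of $|\mathbf c_B|$.

1) $|\mathbf c_B|>\epsilon_1$. By (13), $\mathcal O(K^2\log(n/\sigma))$ steps have excess larger than $1/K$. By Theorem 1a, the others number at most $e$ in expectation.

2) $\epsilon_{j+1}<|\mathbf c_B|\le\epsilon_j$ with $1\le j\le2\Lambda$. For this family, (14) gives $M(0)\le e^{-j}$. Put $h=j/(4K)\le1/(2\beta)$. Theorem 1a gives $M(h)\le e^{j/4}e^{-j/2}$. By (13), at most $1+3200K^2/j^2$ steps have excess larger than $h$. The sum over $j$ is $\mathcal O(K^2)$.

3) $0<|\mathbf c_B|\le\epsilon_j$ with $j=\lfloor2\Lambda\rfloor+1$. Such a basis has at most $d$ points. For a fixed set of at most $d$ points, condition on their differences and consider the mean of their perturbations. Their affine hull passes within $\epsilon_j$ of the origin with probability at most $\epsilon_j\sqrt n/\sigma\le e^{-2\Lambda}$. The expected number of these bases is therefore at most $1$. ∎

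## 3. The Badoiu-Clarkson algorithm

The incremental algorithm starts at any $\mathbf c_0$, picks a point $\mathbf y_t\in S$ farthest from $\mathbf c_t$, and sets

$$\mathbf c_{t+1}=\mathbf c_t+\frac{\mathbf y_t-\mathbf c_t}{t+1}.$$

Let $u(S)$ be the supremum of $t|\mathbf c_t-\mathbf c|/R$ over all $t$, all starting points and all choices of ties.

In geometric statements we normalize to $\mathbf c=\mathbf 0$ and $R=1$. This does not change $s(B,j)$. Let $A$ be the optimal basis, and let $\delta$ be the distance from $\mathbf 0$ to the relative boundary of $\operatorname{conv}A$. Put $\alpha=1-\max_{j\notin A}|\mathbf x_j|$, with $\alpha=1$ if $A=S$.

The vectors $\mathbf u_t=t\mathbf c_t$ satisfy $\mathbf u_{t+1}=\mathbf u_t+\mathbf y_t$. Since $|\mathbf y_t|\le1$ and the points of $A$ have norm one,

$$\mathbf u_t\cdot\mathbf y_t\le\min_{i\in A}\mathbf u_t\cdot\mathbf x_i\le0 . \tag{15}$$

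Hence $|\mathbf u_t|^2\le t$. The farthest point is always at distance at least $1$, so no point of norm at most $1-\epsilon$ is picked at a time $t>\epsilon^{-2}$.

Part a) of the next lemma is the argument of [18]. It will give a tail of order $1/L$ for $u$, which does not suffice for a finite expectation. Part b) shows that one near-degeneracy alone is harmless.

**Lemma 4**

- a) *We have $u\le3/\min\{\alpha,\delta\}$. If $|A|=d+1$, then $u\le3/\delta$.*
- b) *Let $\epsilon\le1/3$. Let $B$ be a basis and $p\notin B$, with $B\subset A\subset B\cup\{p\}$ and $|\mathbf c_B|\le\epsilon^3/8$. Then $u\le5\epsilon^{-3}$, provided that*
  - (i) *$\operatorname{conv}B$ contains the ball of radius $\epsilon$ about $\mathbf c_B$ in $\operatorname{aff}B$;*
  - (ii) *$\mathbf x_p$ has distance at least $\epsilon$ from $\operatorname{aff}B$;*
  - (iii) *all points outside $B\cup\{p\}$ have norm at most $1-\epsilon$.*

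**Proof** a) From $t_0=\lfloor\alpha^{-2}\rfloor+1$ on, only the projection $\mathbf u'_t$ of $\mathbf u_t$ onto the span of $A$ changes. By (15), its squared length changes by at most $1-2\delta|\mathbf u'_t|$. Hence

$$|\mathbf u_t|^2\le t_0+\big(1+1/(2\delta)\big)^2 .$$

If $A$ spans $\mathbb R^d$, the argument applies with $t_0=0$.

b) Put $U=1/\epsilon$, $Y=4U^3$ and $\kappa=|\mathbf c_B|$. Let $\mathbf n$ be the unit normal from $\operatorname{aff}B$ towards $\mathbf x_p$. As $\mathbf 0\in\operatorname{conv}(B\cup\{p\})$, we have $\mathbf c_B=-\kappa\mathbf n$ and $\mathbf x_p\cdot\mathbf n\ge\epsilon/2$.

From $t_0=\lfloor U^2\rfloor+1$ on, only points of $B\cup\{p\}$ are picked. Write the projection of $\mathbf u_t$ onto their span as $\mathbf u=\mathbf w+y\mathbf n$, with $\mathbf w$ parallel to $\operatorname{aff}B$. By (i), picking a point of $B$ changes $|\mathbf w|^2$ by at most $1-2\epsilon|\mathbf w|$. It therefore preserves $|\mathbf w|\le U$, and it lowers $y$ by $\kappa$.

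We claim that $\mathbf u$ stays in the union of the ball $|\mathbf u|\le Y$ and the cylinder $|\mathbf w|\le U$, $|y|\le Y$. This holds at time $t_0$, and it persists for one step if $|\mathbf u|\le Y-1$. Three cases remain.

- $|\mathbf w|>U$. Then $\mathbf u$ is in the ball, and (15) gives $\mathbf u\cdot\mathbf y_t\le-\epsilon|\mathbf w|+\kappa Y\le-1/2$. So $|\mathbf u|$ does not grow.
- $|\mathbf w|\le U$ and $y\ge Y/2$. Then $\mathbf u\cdot\mathbf x_p\ge U^2-U>0$. A point of $B$ is picked, and $\mathbf u$ stays in the cylinder.
- $|\mathbf w|\le U$ and $y\le-Y/2$. Then $\mathbf u\cdot\mathbf x_p\le U-U^2$. If $p$ is picked or $p\in A$, the new squared length is at most $Y^2+U^2+2(U-U^2)+1\le Y^2$. Otherwise $\kappa=0$ and a point of $B$ is picked, so $\mathbf u$ stays in the cylinder.

Thus $u\le Y+U+\sqrt{t_0}\le5U^3$. ∎

### 3.1. The expected value of $u$

**Theorem 4** *Let $K_0=d_m\log^{3/2}n/\sigma$. For the points (1) and all $L\ge1$,*

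$$P(u>L)=\mathcal O(K_0/L)\qquad\text{and}\qquad E\,u=\mathcal O\big(K_0\log(n/\sigma)\big).$$

**Proof** Put $\eta=3/L$ and $\rho=2+\sigma\sqrt{2\ln(nL^2)}$. By (5), $S$ is tame except with probability $L^{-2}$.

We need two observations. First, a nearest boundary point of a simplex, seen from an interior point, lies in the relative interior of a facet. Hence a facet of a basis that is nearest to its circumcenter is again a basis, whose circumcenter is that nearest point.

Second, a basis $B\subset A$ with $|\mathbf c_B|=\kappa$ has $r_B=\sqrt{1-\kappa^2}$. If $\xi\ge0$ and $\xi+\kappa\le1/2$, it follows that

$$s(B,j)\le2\kappa\ \text{ for all }j,\qquad s(B,j)\ge-2(\xi+\kappa)\ \text{ if }|\mathbf x_j|\ge1-\xi. \tag{16}$$

Assume $\eta\le1/(4K)$ and $u>L$. If $\delta<\eta$, let $B$ be a facet of $A$ nearest to $\mathbf 0$, and $p$ the remaining point of $A$. Otherwise Lemma 4a gives $\alpha<\eta$ and $|A|\le d$. In that case let $B=A$, and let $p\notin A$ be a point of norm $1-\alpha$. In both cases

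$$2\le|B|\le d,\qquad|\mathbf c_B|<\eta,\qquad|s(B,p)|<2\eta, \tag{17}$$

and the excess of $B$ lies in $(-2\eta,2\eta)$. Theorem 1b yields

$$P(u>L)\le36K/L+L^{-2}. \tag{18}$$

For $\eta>1/(4K)$ this bound is trivial.

Next we improve (18) for large $L$. Put $\epsilon=\eta^{1/4}$ and assume $\epsilon\le1/(4K)$. Then $\eta\le\epsilon^3/8$ and $5\epsilon^{-3}<L$. So one of the conditions (i)–(iii) fails for $B$ and $p$. We bound the probability that this happens with $S$ tame.

*Condition (i) or (iii) fails.* If (iii) fails at a point $q$, put $B'=B$. If (i) fails, let $B'=B\setminus\{q\}$ be a facet nearest to $\mathbf c_B$, so that $|\mathbf c_{B'}|\le2\epsilon$. By (16), in either case $B'$ is a basis of $S\setminus\{p,q\}$ with excess at most $4\epsilon$, and $|s(B',q)|\le4\epsilon$.

Fix $p$ and $q$, and reveal the other points first. By Theorem 1a there are at most $e$ candidates $B'$ in expectation. For each of them, (6) shows that $|s(B',q)|\le4\epsilon$ has probability $\mathcal O(\beta\epsilon)$. Once $\mathbf x_q$ is revealed, $B$ is $B'$ or $B'\cup\{q\}$. By (6) again, the last condition in (17) has probability $\mathcal O(\beta\eta)$. The sum over $p$ and $q$ is $\mathcal O(n^2\beta^2\epsilon\eta)$.

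*Condition (ii) fails.* Fix $p$ and reveal the other points. There are at most $e$ candidates $B$ in expectation. For each, choose a hyperplane containing $\operatorname{aff}B$. Let $C$ be the cone with apex $\mathbf c_B$ in which the normal component is, in absolute value, at most $3\epsilon$ times the length of the tangential component. Since $|\mathbf x_p-\mathbf c_B|\ge1/2$, failure of (ii) implies $\mathbf x_p\in C$.

In the coordinates of (1), the two components are independent and $E|\mathbf x_p-\mathbf c_B|\le\rho+2$. Hence

$$P(\mathbf x_p\in C)\le\frac{6\epsilon(\rho+2)}{\sqrt{2\pi}\,\sigma}\le\beta\epsilon .$$

Apply the second part of (6) to the intersection of $C$ with a ball about $\mathbf c_B$. It shows that $\mathbf x_p\in C$ and $|s(B,p)|<2\eta$ hold together with probability at most $4\eta\beta\sqrt{\beta\epsilon}$.

Together, the two cases give

$$P(u>L)=\mathcal O\big(n^2\beta^2L^{-9/8}\big)\qquad\text{if }L\ge3(4K)^4. \tag{19}$$

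Finally, let $L_0=(n/\sigma)^{C_0}$ with a large absolute constant $C_0$. For $L\le L_0$ we have $\rho=\mathcal O(1)$, because $\sigma^2\ln(n/\sigma)\le1$. So (18) is $\mathcal O(K_0/L)$.

For $L>L_0$ we have $\rho=\mathcal O(\sqrt{\ln L})$, and both $n\beta$ and $K$ are at most $L^{1/64}$. So (19) applies and is $\mathcal O(L^{-35/32})$. This proves the tail bound, and integration over $L$ gives the bound on $E\,u$. ∎

### 3.2. On the dependence on $\sigma$

Two examples limit how far Theorems 2 and 4 can be improved.

*Example 1.* Let $n=d$, let the $\bar{\mathbf x}_i$ be orthonormal, and let $\sigma$ be a small constant times $1/(d\sqrt{\ln d})$. With probability at least $1/2$, every entry of the Gram matrix changes by less than $1/(3d)$.

If then $\lambda_j=0$ and $\lambda_i\ge1/d$, we get $\phi_j-\phi_i>2\lambda_i-2/d\ge0$, which contradicts optimality. So all points belong to the optimal basis, and at least $d-1=\Omega(1/(\sigma\sqrt{\log n}))$ steps are needed.

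*Example 2.* This is a robust variant of the constructions in [5]. For small $\sigma$, put $\epsilon^2=1000\sigma$ and take the five unit vectors

$$\bar{\mathbf x}_{1,2}=(0,\pm1,0),\qquad\bar{\mathbf x}_{3,4}=(\pm\sqrt{1-\epsilon^2},0,\epsilon),\qquad\bar{\mathbf x}_5=(\tfrac12,0,\tfrac{\sqrt3}2).$$

With probability at least $0.99$, no point moves by more than $\xi=\epsilon^2/100$. Then $R\ge1-\xi$, and (9) gives $|\mathbf c|\le2\sqrt\xi=\epsilon/5$.

Start at $-\bar{\mathbf x}_5$, so that $\mathbf y_0=\mathbf x_5$. At time $t\ge1$ the algorithm minimizes $t\mathbf c_t\cdot\mathbf x+t(1-|\mathbf x|^2)/2$ over $S$. By induction, for $t\le\epsilon^{-2}/10$ the vector $t\mathbf c_t$ is within $0.01$ of $(\pm\frac12,0,\frac{\sqrt3}2+(t-1)\epsilon)$. Indeed, at such a vector the minimized expression is below $-0.3$ for one of $\mathbf x_3,\mathbf x_4$ and above $-0.1$ for the other four points, so $\mathbf x_4$ and $\mathbf x_3$ alternate.

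Up to that time the third coordinate of $\mathbf c_t$ is at least $\epsilon-\xi$. Hence $u=\Omega(1/\epsilon)$, and $E\,u=\Omega(\sigma^{-1/2})$ already for $d=3$ and $n=5$.

## 4. Summary

After a Gaussian perturbation of any input, farthest-point pivoting computes the exact SEB in expected time

$$\mathcal O\Big(\frac{nd\sqrt{d_m}\,\log n}{\sigma}\Big). \tag{20}$$

Up to the logarithm, this has the form of the running time conjectured in [18] for an approximate ball, with the size of the perturbation in place of the precision. Wolfe's algorithm also has polynomial smoothed complexity. The Badoiu-Clarkson algorithm converges as $\mathcal O(1/t)$ on average, with a constant that is nearly linear in $d_m$ and $1/\sigma$.

The bounds are not known to be tight. Example 1 leaves a factor of about $\sqrt{d_m}$ in Theorem 2, and Example 2 places the exponent of $1/\sigma$ in Theorem 4 between $1/2$ and $1$. The results say nothing about the worst-case number of pivots, and they do not cover the primal algorithm of [14].
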